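# The Limits of Polynomial-Time Minimax Procedures for Linear Programs with Separable Recourse

Claude

*Autonomous unpublished manuscript*

We consider two-stage linear programs with nonnegative costs whose recourse splits into blocks. The block costs come from a fixed family, and the mixed moments of the data are known up to a fixed order. Assuming P ≠ NP, we determine the best constant factor within which the minimax value or a minimax solution can be found in polynomial time. When means and covariances are given, with or without symmetry or third moments, the best factor is attained by a convex program that treats each block separately, and it is given by a comparison with scale mixtures of normal distributions. For simple recourse this is Jagannathan's program. Its factor is $\sqrt{\pi/2}$ for equal penalties. Without symmetry it is asymptotic to $\frac12\ln(1/\tau)$ when the smaller penalty of a row may be a fraction $\tau\to0$ of the sum of the two. When the data are known to be nonnegative, or fourth moments are given, no constant factor is attainable for any nonzero recourse cost. The lower bounds for solutions, and those for nonnegative data and fourth moments, use a random technology matrix.

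---

A MINIMAX model of a stochastic linear program replaces the distribution of the data by the class of all distributions with given moments. Jagannathan [16] obtained deterministic equivalents for such models with simple recourse by applying, one row at a time, Scarf's inequality [24] and its analogues for symmetric and nonnegative variables. For random technology coefficients he treated the unrestricted and symmetric cases only. His programs use no covariances between rows and no higher moments. It is natural to ask how much better an efficient procedure could do with this further information.

Exact solution is known to be difficult. Bertsimas and Popescu [4] prove that tight moment bounds are NP-hard to compute with two moments on the nonnegative orthant, or with four moments. Bertsimas et al. [3] prove NP-hardness for a random right-hand side (RHS), and Hanasusanto et al. [13] for the multi-item newsvendor. Tractable approximations that use the covariances have therefore been developed [13, 19, 20]. As far as we know, this literature does not determine the best ratio attainable. We determine it for every family of recourse blocks with nonnegative costs, every order of moments, and each of Jagannathan's three classes. With two moments and no sign restriction, no polynomial-time method has a better worst-case ratio than the separate treatment of the blocks, unless P = NP.

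Our reductions draw on two earlier ideas. The first is the analysis of vectors in a subspace defined by a smooth two-prover game, due to Khot [17], Guruswami et al. [12], and Briët, Regev, and Saket [5]. The last authors use it to show that the constant $\pi/2$ of Nesterov's algorithm [21] is optimal. In a moment problem the reduction must also write down the moments of a solution that it cannot find. For this we use a second idea, the local simulation of secret-shared proofs [11, 15, 18], which Broadbent and Grilo [6] applied to the quantum marginal problem. We give the required forms of both arguments in full.

Section 1 constructs moment data for which the set of possible distributions is hard to determine. Section 2 finds the best ratio for the minimax value when means and covariances are known. Section 3 treats minimax solutions, nonnegative coefficients, and higher moments.

## 1. PRELIMINARY RESULTS

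Let $\Gamma^k$ be the class of distributions of a random vector whose mixed moments of order at most $k$ have given rational values. Let $\Gamma_s^k$ be the subclass symmetric about the mean, and $\Gamma_+^k$ the subclass of nonnegative vectors. The order $k\ge2$ is fixed.

A *recourse function* is a nonnegative function $f(u)=\max_l \pi_l'u$ on $\mathbb R^d$, with finitely many rational vectors $\pi_l$. The value of a complete-recourse linear program with rational data and nonnegative costs has this form. A distribution is *rational* if it has finitely many atoms, with rational locations and masses. We write $\mathcal R$ for the set of distributions of random variables $R\ge0$ with $ER^2\le1$. Such an $R$ is always independent of the normal vectors it multiplies.

Throughout, $\varphi$ is a Boolean formula in 3-conjunctive normal form. We use two published results.

(F1) There are a constant $\gamma>0$ and a polynomial-time map $\varphi\mapsto\psi$, where every clause of $\psi$ has three distinct variables, with the following property. If $\varphi$ is satisfiable, so is $\psi$. Otherwise every assignment falsifies at least a fraction $\gamma$ of the clauses of $\psi$ [1, 14].

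(F2) If a two-prover one-round game has value at most $1-\gamma'<1$, its $r$-fold parallel repetition has value at most $\rho^r$. Here $\rho<1$ depends only on $\gamma'$ and the numbers of possible answers [23].

We first convert a formula $\psi$, with three distinct variables in each clause, into a system of constraints on bits. Arithmetic on bits is modulo 2, and some variables of $\psi$ may be designated *open*.

Give each variable $k+1$ bits, called its shares, whose sum is its value. The indicator that a clause is false is a product of three sums of $k+1$ terms. The terms are the shares of a variable, with 1 added to the first share if the literal is unnegated. Expanding gives $(k+1)^3$ products $t_J$, each involving one share of each of the three variables. For every clause introduce an array of new bits with $(k+1)^3$ rows and $k+1$ columns. The constraints are:

- row $J$ of each array has sum $t_J$;
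- each column of each array has sum 0;
- for each open variable, a constraint reads all its shares and accepts every pattern.

A *label* of a constraint is a pattern of the bits it reads that satisfies it.

**LEMMA 1.** *(i) If all constraints of a clause hold, the values of its variables satisfy it.*

*(ii) Let $\omega$ satisfy $\psi$. Choose the shares uniformly subject to giving the values $\omega$, and then choose the arrays independently and uniformly subject to their constraints. Fix at most $k$ constraints. The bits they read are uniformly distributed over the patterns that satisfy them and that give the value $\omega(z)$ to each open variable $z$ whose own constraint is among them.*

*Proof.* Summing an array by rows and by columns gives $\sum_J t_J=0$, which proves (i).

For (ii), at most $k$ shares of a variable are read unless its open constraint is included. Hence the shares read are uniform subject to the stated conditions.

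Now fix all shares and consider one array. Some row $J_0$ and some column $l_0$ are not among the lines read. Any filling of the lines read that has the correct sums extends to a solution, as follows. Fill the unread entries outside $J_0$ and $l_0$ arbitrarily. Correct the unread rows other than $J_0$ in column $l_0$, and then correct the unread columns in row $J_0$. The sum of row $J_0$ is then correct, because $\sum_Jt_J=0$.

An affine image of a uniform distribution is uniform, so the lines read are uniform over their correct fillings. Which fillings are correct depends only on the shares read, and their number does not depend on the shares. This proves (ii). ∎

**LEMMA 2.** *Fix $M,\delta,\theta>0$. From $\varphi$ one can compute in polynomial time a set $V$, sets $L_v$ $(v\in V)$ of bounded size, and a rational vector $q$ and matrix $Q$ indexed by the pairs $(v,\lambda)$, $\lambda\in L_v$. They satisfy $Q\succeq qq'$ and $\sum_\lambda Q_{v\lambda,v\lambda}\le1$ for every $v$, and have the following properties.*

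*(i) If $\varphi$ is satisfiable, there is a random vector $\eta=(\eta_v)$ with $E\eta=q$ and $E\eta\eta'=Q$ in which every $\eta_v$ is a coordinate unit vector.*

*(ii) If $\varphi$ is unsatisfiable and $h$ is in the range of $Q$, then at most a fraction $\theta$ of the $v\in V$ satisfy $\|h_v\|_\infty>\delta$ and $\|h_v\|_2\le M$.*

*Proof.* Apply (F1), and form the system above with $k=2$ and no open variables. There are 30 constraints for each clause, and each reads at most 27 bits.

Let $P_{e\lambda,e'\lambda'}$ be the probability that a uniformly chosen pattern satisfying the constraints $e$ and $e'$ gives them the labels $\lambda$ and $\lambda'$. Let $p$ be the diagonal of $P$, so that $\sum_\lambda p_{e\lambda}=1$. Let $H$ be the space of vectors $h$ such that, for each bit $z$ and value $t$, the sum of $h_{e\lambda}$ over the labels with $\lambda(z)=t$ is the same for every $e$ reading $z$.

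If $\varphi$ is satisfiable, Lemma 1 shows that $p$ and $P$ are the first and second moments of the indicator vector of the labels of a random solution. Then $P\succeq pp'$ and the range of $P$ lies in $H$. We test these two conditions. If either fails, $\varphi$ is unsatisfiable, and we output $q=0$, $Q=0$.

Otherwise let $V$ consist of all $N$-tuples of constraints, where the constant $N$ is chosen below. Let $L_v$ be the product of the corresponding label sets, and put $q=p^{\otimes N}$ and $Q=P^{\otimes N}$. Then $Q\succeq qq'$, the diagonal condition holds, and the range of $Q$ lies in $H^{\otimes N}$. Taking $N$ independent random solutions proves (i).

For (ii), consider the following game. One prover receives a uniform constraint and returns a label. The other receives the name of a uniform bit read by that constraint and returns its value. They win if the answers agree. By (F1) and Lemma 1(i), the value of the game is at most $1-\gamma/810$. By (F2) we may fix $r$ so that the $r$-fold game has value less than $\theta^2\delta^4/(32M^4)$. Put $\Delta=2^{27r}$, and fix $N\ge r$ with
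$$(16\Delta^2M^2/\delta^2)^2\,r/N\le\theta^2/4 .$$

Choose $v$ uniformly and choose a uniform set of $r$ of its $N$ positions. In each chosen position replace the constraint by a uniform bit that it reads, and call the result $u$. Restriction of labels defines a map $\pi_{vu}$ on $L_v$ whose fibers have at most $\Delta$ elements. Two distinct labels have the same image with probability at most $r/N$.

Draw $v'$ independently from the conditional distribution of $v$ given $u$. For $h\in H^{\otimes N}$, the sums of $h_v$ and of $h_{v'}$ over corresponding fibers are equal. Indeed, this holds for tensor products of members of $H$, and it extends by linearity.

Suppose that the set $V_0$ of tuples described in (ii) has density greater than $\theta$. For $v\in V_0$ put
$$B_v=\{\lambda:|h_{v\lambda}|\ge\delta/2\},\qquad B_v^*=\{\lambda:|h_{v\lambda}|\ge\delta/(4\Delta)\}.$$
These sets have at most $4M^2/\delta^2$ and $16\Delta^2M^2/\delta^2$ elements, respectively. By Schwarz's inequality, $v$ and $v'$ both belong to $V_0$ with probability at least $\theta^2$. By the choice of $N$, with probability at least $\theta^2/2$ they both belong to $V_0$ and their maps are one-to-one on $B_v^*$ and $B_{v'}^*$.

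On this event take $\lambda$ with $|h_{v\lambda}|>\delta$. The sum of $h_v$ over its fiber exceeds $3\delta/4$ in absolute value. The corresponding fiber of $v'$ has the same sum and contains at most one member of $B_{v'}^*$. Its other members contribute at most $\delta/4$. That fiber therefore meets $B_{v'}$.

Let the first prover answer $v$ with a uniform member of $B_v$. Let the second, given $u$, draw $v'$ and answer with the image of a uniform member of $B_{v'}$. Outside $V_0$ they answer arbitrarily. They agree with probability at least $(\theta^2/2)(\delta^2/4M^2)^2$. Conditioning on the chosen positions and on the constraints in the other positions gives a strategy for the $r$-fold game that wins at least this often. This contradicts the choice of $r$. ∎

For a distribution $D$ on $\mathbb R^d$ with finite second moments, let $X_D$ have distribution $D$ and let $\mu_D$ be its mean. Let $G_D$ be a centered normal vector with the covariance matrix of $D$.

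**THEOREM 1.** *Fix recourse functions $f_j$, rational distributions $D_j$, and rational weights $w_j>0$, for $j=1,\dots,J$. Fix $\varepsilon>0$. From $\varphi$ one can compute in polynomial time indices $j(1),\dots,j(m)$ and the mean and covariance matrix of a vector $b=(b_1,\dots,b_m)$, $b_i\in\mathbb R^d$, such that $Z=\sup_{\Gamma^2}E\sum_i f_{j(i)}(b_i)$ satisfies*
$$Z\ge\sum_j w_jEf_j(X_{D_j})\quad\text{if $\varphi$ is satisfiable},$$
$$Z\le\sup_{R\in\mathcal R}\sum_jw_jEf_j(\mu_{D_j}+RG_{D_j})+\varepsilon\quad\text{otherwise}.$$
*If every $D_j$ is symmetric about its mean, the same holds for $\Gamma_s^2$.*

*Proof.* Write $\mu_j=\mu_{D_j}$. For a finite real vector $h$, and independent $X_\lambda$ with distribution $D_j$, put
$$F_j(h)=Ef_j\Big(\mu_j+\sum_\lambda h_\lambda(X_\lambda-\mu_j)\Big),\qquad N_j(t)=Ef_j(\mu_j+tG_{D_j}),$$
$$\mathrm{err}(h)=\sum_jw_j\,\big|F_j(h)-N_j(\|h\|_2)\big|.$$
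Since the $f_j$ are Lipschitz, $\mathrm{err}(h)\le\Lambda\|h\|_2$ for some constant $\Lambda>0$. Choose $M=3\Lambda/\varepsilon$ and $\theta=\varepsilon/(3\Lambda M)$.

There is a $\delta>0$ such that $\mathrm{err}(h)\le\varepsilon/3$ whenever $\|h\|_2\le M$ and $\|h\|_\infty\le\delta$. To see this, take any sequence with $\|h\|_\infty\to0$ and $\|h\|_2$ convergent. Lindeberg's theorem gives convergence in distribution, and the bounded second moments give convergence of the expectations, so $\mathrm{err}(h)\to0$.

Apply Lemma 2 with these constants. The indices $i$ are the triples $(j,v,t)$, where $t=(t_\lambda)_{\lambda\in L_v}$ is a list of atoms of $D_j$, and $j(i)=j$. Define
$$b_i=\frac{w_j\prod_\lambda D_j(t_\lambda)}{|V|}\Big[\mu_j+\sum_\lambda\eta_{v\lambda}(t_\lambda-\mu_j)\Big].\tag{1}$$
In matrix form this is $b=b^0+T\eta$. Prescribe the mean $b^0+Tq$ and the covariance matrix $T(Q-qq')T'$. For $\Gamma_s^2$, prescribe $b^0$ and $TQT'$ instead. By positive homogeneity, any $b$ of the form (1) satisfies
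$$\sum_if_{j(i)}(b_i)=\frac1{|V|}\sum_v\sum_jw_jF_j(\eta_v).\tag{2}$$

If $\varphi$ is satisfiable, use the vector $\eta$ of Lemma 2(i), multiplied by an independent random sign in the symmetric case. Then $F_j(\eta_v)=Ef_j(X_{D_j})$, which proves the first inequality.

Suppose that $\varphi$ is unsatisfiable, and let $b$ have the prescribed moments. Write $Q=BB'$. The vector $b-b^0$ has second-moment matrix $(TB)(TB)'$, so it lies almost surely in the range of $TB$. Put $\eta=B(TB)^\dagger(b-b^0)$, where $\dagger$ denotes the pseudoinverse. Then (1) holds, $\eta$ lies in the range of $Q$, and $E\eta\eta'\preceq Q$.

Choose $v$ uniformly and independently of $\eta$, and let $R=\|\eta_v\|_2$. Then $ER^2\le1$. By Lemma 2(ii),
$$E\,\mathrm{err}(\eta_v)\le\varepsilon/3+\Lambda M\theta+\Lambda E[R;R>M]\le\varepsilon .$$
The second inequality now follows from (2). ∎

With nonnegativity or fourth moments, the normal mixture in Theorem 1 can be replaced by an arbitrary rational distribution with the right moments and few atoms. The use of vanishing products to force 0–1 values below is familiar from Burer [7].

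**THEOREM 2.** *Consider $\Gamma_+^k$ with $k\ge2$, or $\Gamma^k$ or $\Gamma_s^k$ with $k\ge4$. Fix rational distributions $D_0,D_1$ on the line with the same first $k$ moments. Assume that they are nonnegative in the case $\Gamma_+^k$, and symmetric about zero in the case $\Gamma_s^k$. From $\varphi$ one can compute in polynomial time a vector $x^0$ and the moments of a random vector $a$, with the following properties.*

*(i) The class always has a member for which $a'x^0$ has distribution $D_0$.*

*(ii) If $\varphi$ is satisfiable, it has a member for which $a'x^0$ has distribution $D_1$.*

*(iii) If $\varphi$ is unsatisfiable, then $a'x^0$ lies almost surely in the support of $D_0$, for every member.*

*Proof.* Write all the atoms as $c_0+c_1w$, with integers $0\le w\le L$, where $L\ge k$ and $c_1>0$. In the nonnegative case take $c_0=0$. Let $W_0$ be the set of values $w$ belonging to $D_0$.

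Construct a formula $\psi$ with open variables $z_1,\dots,z_L$ such that a given $z$ extends to a satisfying assignment if and only if $\sum z_l\in W_0$ or $\varphi$ is satisfiable. For this it suffices to disjoin each clause of $\varphi$ with the condition $z\ne\bar z$, for each of the boundedly many $\bar z$ whose sum is outside $W_0$. The usual auxiliary variables then give clauses with three distinct variables.

Define a distribution $\mathbb P_0$, and also $\mathbb P_1$ when $\varphi$ is satisfiable, as follows. Draw $w$ according to $D_0$ or $D_1$, and draw $z$ uniformly among the 0–1 vectors with sum $w$. Extend $z$ to a satisfying assignment, and draw the bits as in Lemma 1(ii). Let $a_0=1$, and let $a_{e\lambda}$ be the indicator that constraint $e$ has label $\lambda$. In the symmetric case multiply $a$ by an independent random sign.

The integer $w$ is the sum of the indicators of the odd-parity labels of the open constraints. Hence there is an $x^0$ for which $a'x^0=a_0(c_0+c_1w)$.

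A moment of the indicators of order at most $k$ concerns at most $k$ constraints. By Lemma 1(ii), it is an explicit linear function of the distribution of at most $k$ of the $z_l$. Given $w$, the probability that $s$ specified coordinates are 1 and $t$ others are 0 is
$$(w)_s(L-w)_t/(L)_{s+t},$$
where $(\cdot)_s$ is the falling factorial. This is a polynomial in $w$ of degree $s+t\le k$. The moments can therefore be computed in polynomial time, and they are the same under $\mathbb P_0$ and $\mathbb P_1$. This proves (i) and (ii).

Under $\mathbb P_0$ the following identities hold:

- $a_0=1$, or $a_0^2=1$ in the symmetric case;
- $\sum_\lambda a_{e\lambda}=a_0$ for every $e$;
- $\sum_{\lambda(y)=1}a_{e\lambda}=\sum_{\lambda(y)=1}a_{e'\lambda}$ whenever $e$ and $e'$ both read the bit $y$;
- $a_{e\lambda}a_{e\lambda'}=0$ for $\lambda\ne\lambda'$.

They hold almost surely for every member of the class. For the linear identities this follows because the residual has second moment zero. The same argument applies to the quadratic identities when $k\ge4$. In the nonnegative case each product is nonnegative with mean zero.

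Thus $a/a_0$ selects one label for each constraint, and these labels agree on common bits. By Lemma 1(i) they give a satisfying assignment of $\psi$. If $\varphi$ is unsatisfiable, it follows that $w\in W_0$, which proves (iii). ∎

If $D_0$ has at most $k+1$ atoms, the moments determine its masses. In (iii), $a'x^0$ then has distribution exactly $D_0$.

**COROLLARY 2.1.** *For each class in Theorem 2 and each $\kappa\ge1$, the construction can be made so that $a'x^0$ has a fixed mean $y$, and $\sup E|a'x^0-y|$ is at least $v_1$ if $\varphi$ is satisfiable and at most $v_0$ otherwise, where $v_1>\kappa v_0$ are constants.*

*Proof.* Let $\ell_j$ be the Lagrange polynomials for the nodes $j=-k,\dots,k$. For a large integer $M$ put $m_j=[\ell_j(1/M)+\ell_j(-1/M)]/2$. The signed measure with masses $m_j$ at $jM$ has the same first $k$ moments and total mass as the uniform distribution on $\{-1,1\}$. Also $m_j=m_{-j}$, $m_0=1+O(M^{-2})$, and $m_j=O(M^{-2})$ for $j\ne0$.

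Move the negative masses to the other side and normalize. We obtain symmetric rational distributions $D_0,D_1$ with the same first $k$ moments and with variance bounded as $M\to\infty$. The atoms of $D_0$ are multiples of $M$, while the mass of $D_1$ on $\{-1,1\}$ tends to 1.

Any variable $X$ supported on multiples of $M$ satisfies $E|X|\le EX^2/M$. Hence $v_0=O(1/M)$ and $v_1\ge1-o(1)$. For $\Gamma_+^k$, translate both distributions by $y=kM$. ∎

Moment-matching pairs are also used in [8] to bound what moments can reveal. Here the supremum is completely determined by the given moments, and the difficulty lies in computing it.

*Remark.* The gaps do not depend on singular moment matrices. In Theorem 1, replace the covariance matrix $\Sigma$ by $\Sigma+\epsilon^2I$. Independent normal noise maps the old class into the new one. The matrix $\Sigma^{1/2}(\Sigma+\epsilon^2I)^{-1/2}$, applied after centering, maps the new class into the old. Both operations move each coordinate by at most $\epsilon$ in $L^2$, so an inverse-polynomial $\epsilon$ preserves the gap.

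In Theorem 2, mix in, with weight $\epsilon$, the uniform distribution on a cube with side $[0,1]$, or $[-1,1]$ in the symmetric case. The sum of the nonnegative polynomials used in the proof then has mean at most $\epsilon$ times a polynomial in the size of $\varphi$. Where this sum is at most a small constant $\rho$, each group $(a_{e\lambda})_\lambda$ has at most one entry of absolute value greater than $\rho^{1/4}$. Rounding gives consistent labels, and $a'x^0$, which involves boundedly many entries, is within $O(\rho^{1/4})$ of an atom of $D_0$. By Markov's inequality and the bound on the variance, an inverse-polynomial $\epsilon$ preserves the gap in Corollary 2.1.

## 2. SEPARABLE RECOURSE, RANDOM RHS ELEMENTS

Fix a family $\mathcal F$ of recourse functions on $\mathbb R^d$. The minimax problem is
$$\min_{x\in S}\ \Phi(x),\qquad \Phi(x)=c'x+\sup E\sum_{i=1}^m f_i(b_i-A_ix),\qquad f_i\in\mathcal F.\tag{3}$$
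Here $S$ is a nonempty polytope on which $c'x\ge0$. The supremum is over a nonempty moment class for the whole array $(A,b)$. Let $\Phi^*$ be the optimal value. An algorithm *approximates the value within* $\kappa$ if it returns a number in $[\Phi^*,\kappa\Phi^*]$. In this section the class is $\Gamma^2$ or $\Gamma_s^2$. The upper bound below allows $A$ to be random, while the lower bound needs only a random $b$.

The *block-by-block program* minimizes
$$\Psi(x)=c'x+\sum_i\sup Ef_i(b_i-A_ix),\tag{4}$$
where the $i$th supremum uses only the means and covariances of $(A_i,b_i)$. Each term is the worst-case expectation of an explicit maximum of affine functions. Thus (4) is a semidefinite program of polynomial size [3, 10], and it can be solved to any prescribed accuracy. For $\Gamma_s^2$ one first averages the cost over reflection of the data in their mean, which again gives such a maximum.

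Define $K(\mathcal F)\in[1,\infty]$ as the infimum of the numbers $\kappa\ge1$ for which some $R\in\mathcal R$ satisfies
$$Ef(X_D)\le\kappa\,Ef(\mu_D+RG_D)\quad\text{for all } f\in\mathcal F\text{ and all } D.\tag{5}$$
Define $K_s(\mathcal F)$ in the same way, using only distributions $D$ symmetric about their means.

**THEOREM 3.** *For the class $\Gamma^2$, put $K=K(\mathcal F)$.*

*(i) If $K<\infty$, then $\Phi(x)\le\Psi(x)\le K\Phi(x)$ for all $x\in S$. Hence the block-by-block program approximates the value within $K$, and its solution $x$ satisfies $\Phi(x)\le K\Phi^*$.*

*(ii) For every $1\le\kappa<K$, it is NP-hard to approximate the value within $\kappa$, even if only $b$ is random and $S$ is a single point.*

*The same statements hold for $\Gamma_s^2$ with $K=K_s(\mathcal F)$.*

*Proof.* Clearly $\Phi\le\Psi$. Let $R$ and $\kappa$ satisfy (5). The function $t\mapsto Ef(\mu_D+tG_D)$ is even and convex, hence nondecreasing for $t\ge0$. We may therefore increase $R$ until $ER^2=1$.

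Let $(A,b)$ equal its prescribed mean plus $R$ times a centered normal array with the prescribed covariances. This distribution belongs to $\Gamma_s^2$. By (5), each supremum in (4) is at most $\kappa$ times the expected cost of that block under this one distribution. Since $c'x\ge0$, we obtain $\Psi(x)\le\kappa\Phi(x)$. Letting $\kappa$ decrease to $K$ proves (i).

For (ii), choose $\kappa<\kappa'<K$. For every $R\in\mathcal R$ there are $f$ and $D$ with
$$Ef(X_D)-\kappa'Ef(\mu_D+RG_D)>0.\tag{6}$$
The left side is continuous under $L^2$ approximation of $X_D$. We may therefore take $D$ rational, preserving symmetry when required.

The set $\mathcal R$ is convex and weakly compact. The left side of (6) is affine in the distribution of $R$, and it is continuous by uniform integrability. Hence finitely many pairs $(f_j,D_j)$ suffice for all $R$.

The vectors formed by the corresponding left sides make up a compact convex set disjoint from the nonpositive orthant. A separating hyperplane, slightly perturbed, gives rational weights $w_j>0$ with
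$$\sum_jw_jEf_j(X_{D_j})>\kappa'\sup_{R\in\mathcal R}\sum_jw_jEf_j(\mu_{D_j}+RG_{D_j}).$$
Apply Theorem 1 with a sufficiently small $\varepsilon$, and take $S=\{0\}$. There are then constants $v_1>\kappa v_0$ such that $\Phi^*\ge v_1$ if $\varphi$ is satisfiable and $\Phi^*\le v_0$ otherwise. ∎

*Remark.* Prescribing feasible third moments does not change $\Phi$, so Theorem 3 also holds for $k=3$. In the symmetric case the third moments are already determined.

In the unrestricted case, standardize the data on their affine hull. Any standardized $X$ can be approximated in $L^2$ by bounded standardized vectors, so assume that $X$ is bounded. Choose unit vectors $u_1,\dots,u_n$ whose cubes span the symmetric 3-tensors, and put
$$X'=\sqrt{1-\epsilon}\,X+\sqrt{\epsilon/n}\,\sum_l u_lY_l+G.$$
The summands are independent, the $Y_l$ are standardized scalars, and $G$ is centered normal with covariance $\epsilon(I-n^{-1}\sum u_lu_l')$. Then $X'$ is standardized, and the numbers $EY_l^3$ can be chosen to give it any required third moments. Finally, $X'\to X$ in $L^2$ as $\epsilon\to0$, and the costs are Lipschitz.

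We now evaluate the ratio for simple recourse. For rational $\tau\in[0,1/2]$, let $\mathcal F_\tau$ consist of the functions $\alpha u^++\beta u^-$ with rational $\alpha,\beta\ge0$ and $\min(\alpha,\beta)\ge\tau(\alpha+\beta)$. Write $K(\tau)$ and $K_s(\tau)$ for its two ratios. Let $G$ be standard normal, and put $g(t,y)=E(tG-y)^+$.

**(a) The class $\Gamma^2$.** Let $\mu_i(x)$ and $\sigma_i(x)$ be the mean and standard deviation of $b_i-a_i'x$. Then (4) is Jagannathan's program [16] (see also [22]):
$$\min_{x\in S}\ c'x+\tfrac12\sum_i\Big\{(\alpha_i-\beta_i)\mu_i(x)+(\alpha_i+\beta_i)\big[\sigma_i(x)^2+\mu_i(x)^2\big]^{1/2}\Big\}.\tag{7}$$
For $\sigma>0$, put $y=|\mu|/\sigma$ and $s(y)=[(1+y^2)^{1/2}-y]/2$. The worst-case cost of a row is $(\alpha+\beta)\sigma[\tau'y+s(y)]$, where $\tau'$ is one of $\alpha/(\alpha+\beta)$ and $\beta/(\alpha+\beta)$. Its cost under the normal mixture is the same expression with $Eg(R,y)$ in place of $s(y)$. The most restrictive case of (5) is $\tau'=\tau$, so
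$$K(\tau)=\inf_{R\in\mathcal R}\ \sup_{y\ge0}\ \frac{\tau y+s(y)}{\tau y+Eg(R,y)}.\tag{8}$$

**(b) The class $\Gamma_s^2$.** By Corollary 1.2 of [16], $K_s(\tau)$ is given by (8) with $s$ replaced by the function equal to $(1-y)/2$ for $y\le1/2$ and to $1/(8y)$ for $y\ge1/2$. This function lies between $s/2$ and $s$. Thus $K(\tau)/2\le K_s(\tau)\le K(\tau)$.

**COROLLARY 3.1.** *We have $K(1/2)=K_s(1/2)=\sqrt{\pi/2}$ and $K(0)=K_s(0)=\infty$. For $0<\tau\le1/2$,*
$$\sup_{Y>0}\frac{\ln 2Y}{1+2\tau Y^2}\ \le\ K(\tau)\ \le\ 2+\frac12\ln\frac1{2\tau}.$$
*In particular, $K(\tau)=\frac12\ln(1/\tau)+O(\ln\ln(1/\tau))$ as $\tau\to0$.*

*Proof.* At $y=0$ the ratio in either case is $\sqrt{\pi/2}/ER\ge\sqrt{\pi/2}$.

For $\tau=1/2$ take $R=1$. The ratio in (8) becomes $(1+y^2)^{1/2}/E|G-y|$. The function $t\mapsto E|G-\sqrt t|$ is concave, since its derivative $\Pr(|G|\le\sqrt t)/(2\sqrt t)$ decreases. With $G'$ an independent copy of $G$, Jensen's inequality gives
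$$E|G-y|\ge E|G-yG'|=\sqrt{2/\pi}\,(1+y^2)^{1/2}.$$
This proves the first assertion.

For the lower bound, observe that
$$\int_0^\infty Eg(R,y)\,dy=ER^2/4\le1/4,\qquad \int_0^Ys(y)\,dy\ge\tfrac14\ln2Y.$$
Integrating $\tau y+s(y)\le\kappa[\tau y+Eg(R,y)]$ over $[0,Y]$ gives the stated bound. It also gives $K(0)=\infty$, and hence $K_s(0)=\infty$. The choice $Y^{-2}=\tau\ln(1/\tau)$ gives the lower asymptotic estimate.

For the upper bound we use the known fact that $s$ is the expected excess of a rescaled Student variable with two degrees of freedom [9]. Indeed, the ratio of $G$ to an independent Rayleigh variable has density $\frac12(1+y^2)^{-3/2}=s''(y)$. Therefore
$$s(y)=\int_0^1g\big([-2\ln(1-p)]^{-1/2},y\big)\,dp\le\int_0^1g\big((2p)^{-1/2},y\big)\,dp.$$

On $(0,2\tau)$ replace $(2p)^{-1/2}$ by its average $\tau^{-1/2}$. Call the resulting function of a uniform variable $R_0$. Since
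$$t/\sqrt{2\pi}-y/2\le g(t,y)\le t/\sqrt{2\pi},$$
we have $s(y)\le Eg(R_0,y)+\tau y$. Moreover, $\kappa:=ER_0^2=2+\frac12\ln(1/(2\tau))$. Let $R$ be distributed as $R_0$ with probability $1/\kappa$, and equal zero otherwise. Then $R\in\mathcal R$ and
$$\tau y+s(y)\le2\tau y+\kappa Eg(R,y)\le\kappa[\tau y+Eg(R,y)].\qquad∎$$

**COROLLARY 3.2.** *For a single recourse function $f$, each of $K(\{f\})$ and $K_s(\{f\})$ is finite if and only if the zero set of $f$ is a linear subspace.*

*Proof.* The zero set is a convex cone. If it is not a subspace, there is a $u$ with $f(u)=0<f(-u)$. Restricting (5) to distributions on this line gives the case $\tau=0$ of Corollary 3.1.

If it is a subspace, let $\Pi$ be the projection on its orthogonal complement. Then $f(u)$ lies between two positive multiples of $\|\Pi u\|_2$. Put $t^2=E\|\Pi G_D\|_2^2$. We have
$$E\|\Pi X_D\|_2\le\|\Pi\mu_D\|_2+t,\qquad E\|\Pi(\mu_D+G_D)\|_2\ge\max\big(\|\Pi\mu_D\|_2,\ \sqrt{2/\pi}\,t\big).$$
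The second inequality follows from Jensen's inequality, applied also to the absolute values of the coordinates of $\Pi G_D$ in its principal axes. Thus (5) holds with $R=1$ and a finite $\kappa$. ∎

## 3. RANDOM $a_{ij}$ ELEMENTS

We now allow the matrix $A$ in (3) to be random in the lower bounds as well. This lets us pass from values to solutions and treat the remaining moment classes. An algorithm *solves* (3) *within* $\kappa$ if it returns $x\in S$ with $\Phi(x)\le\kappa\Phi^*$.

**THEOREM 4.** *Assume* P ≠ NP.

*(i) For $\Gamma^2$ and $\Gamma^3$, no polynomial-time algorithm solves (3) within a constant $\kappa<K(\mathcal F)$. The same holds for $\Gamma_s^2$ and $\Gamma_s^3$ with $K_s(\mathcal F)$.*

*(ii) Suppose that $\mathcal F$ contains a nonzero function. For $\Gamma_+^k$ with $k\ge2$, and for $\Gamma^k$ and $\Gamma_s^k$ with $k\ge4$, no polynomial-time algorithm approximates the value, or solves (3), within any constant. For the value this holds with a single block, and hence with a single row in the case of simple recourse.*

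*Proof.* We begin with the value in (ii). Choose $f\in\mathcal F$ and a rational $u$ with $f(u)+f(-u)>0$. Take $a$, $x^0$, and $y$ from Corollary 2.1.

Form one block with zero RHS. Place a copy of $(a',1)$ in each of its $d$ rows, using separate columns for different rows. The second moments force the copies to be equal. Fix the variables belonging to row $h$ at $-u_h(x^0,-y)$. The argument of $f$ is then $(a'x^0-y)u$. Since $a'x^0-y$ has mean zero, the expected cost is
$$\tfrac12[f(u)+f(-u)]\,E|a'x^0-y|.$$
Corollary 2.1 gives an arbitrarily large gap, and the class is nonempty by Theorem 2(i).

In both (i) and (ii) we now have a reduction to instances with $c=0$ and $S$ a single point. Their value is at least $v_1$ for satisfiable formulas and at most $v_0$ for unsatisfiable ones, where $v_1>\kappa v_0$. Fix an integer $n$ with $(1-1/n)v_1>\kappa v_0$.

Given $n$ formulas, combine their instances, prescribing the moments that arise when the instances are independent. Treat each RHS as an additional column of $A$. Multiply all the fixed variables of instance $l$, including that of the additional column, by a decision $t_l$, where $t\ge0$ and $\sum t_l=1$. By positive homogeneity the objective is $\sum_lt_lZ_l$, where $Z_l$ is the value of instance $l$. Indeed, this sum is clearly an upper bound, and product distributions approach it.

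Suppose that an algorithm solves (3) within $\kappa$. If exactly one formula $l^*$ is unsatisfiable, the algorithm must return $t_{l^*}>1/n$. Otherwise its cost would be at least $(1-1/n)v_1>\kappa v_0\ge\kappa\Phi^*$.

We decide satisfiability by a pruning argument of the kind used in [2]. Assign the variables of $\varphi$ one at a time. Maintain a list of partial assignments, at least one of which extends to a satisfying assignment if $\varphi$ is satisfiable. Each new variable doubles the list.

Whenever the list has at least $n$ members, select $n$ of them. Let the $l$th formula assert that some selected member other than the $l$th extends to a satisfying assignment. Run the algorithm, and delete a member with the smallest $t_l$.

If exactly one selected member extends, its formula is the only unsatisfiable one, so it is not deleted. In all other cases any deletion preserves the required property. The list thus stays bounded, and at the end we check its members directly. This gives P = NP. ∎

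Theorem 2 also explains why the nonnegative case has no analogue of (7) with exact covariances of the $a_{ij}$. Let $D_0$ put mass $1/2$ at each of 0 and 2. Let $D_1$ put masses $9/10$ and $1/10$ at $2/3$ and 4. Both have mean 1 and variance 1. It is therefore NP-hard to decide whether
$$\sup_{\Gamma_+^2}E(a'x^0-7/3)^+$$
equals 0 or $1/6$, given that it equals one of them. The value $1/6$ is exactly the univariate bound of Corollary 1.3 in [16]. This result requires the covariances to be prescribed exactly. If only an upper bound on the covariance matrix is given, the single-row problem is tractable [10].

Two questions remain open. We have no closed form for (8) when $0<\tau<1/2$, and we do not know whether Theorem 4(i) holds when only the RHS is random.

Finally, Jagannathan closes his note by setting the minimax program beside the program for normally distributed data. For equal penalties, Theorems 3 and 4 and Corollary 3.1 make that comparison exact. The normal program is a lower bound for the minimax value with all covariances known, program (7) is an upper bound, and the two differ by a factor of at most $\sqrt{\pi/2}$. Unless P = NP, no polynomial-time procedure guarantees a smaller constant factor.
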